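# Lazy Restless Bandits with an Unknown Number of Transitions: Tight Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lazy restless bandit, a hidden two-state arm that is left idle makes $K$ state transitions per decision interval. Simulations by Kaza, Meshram, Mehta and Merchant suggest that little is lost when $K$ is not known. We determine the worst-case loss.

We use their dynamic program, in which the played arm makes one transition. We assume one play per interval, nonnegative rewards, stationary initial states and a discount factor $\beta$. Feedback may be noisy, and correlations may have either sign. If all arms share an unknown $K\le\bar K$, the best competitive ratio against a decision maker who knows $K$ is
$$(1+o(1))\,n_0\big(1-(1-\beta)^{1/n_0}\big),\qquad n_0=\frac{\ln\bar K}{\ln\ln\bar K},$$
as $\bar K\to\infty$ and $\beta\to1$ at any relative rate. If $K$ may differ between arms, the ratio is $\Theta\big(\sqrt{\min\{\bar K,1/(1-\beta)\}}\big)$.

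Two further results hold when $1/(1-\beta)\ge\bar K$. The Whittle-index policy with any fixed estimate of $K$ loses a factor $\Omega(\bar K^{2/5})$ on some instance with a common $K$ and at most three arms. If the played arm also makes $K$ transitions, the two optimal ratios become $\Theta(\log\bar K)$ and $\Theta(\bar K)$. All the lower bounds use arms whose good state is rare.

## I. INTRODUCTION

### A. Motivation

Consider a source that chooses one of several relays for each session and receives an ACK or a NACK when the session ends. After a NACK, it must decide how soon to try that relay again. An early retry probably finds the link still bad, and a late retry misses good periods. The right delay depends on how fast a link changes while it is unused, which is exactly when it gives no feedback.

### B. Lazy restless bandits (LRB)

Kaza, Meshram, Mehta and Merchant [1] describe this speed by an integer $K$, the number of state transitions in a session. They call the resulting model a lazy restless bandit and analyze it for known $K$.

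Their Example 4 then supplies the policies with a wrong estimate $K_e$. The true values range from 1 to 20, yet the value of the Whittle-index policy changes by less than two percent. We ask how far this observation can be turned into a guarantee, either for that policy or for any other.

### C. Relay selection with an unknown $K$

Suppose that the most rewarding relays are also the slowest to recover. For small $K$ they seldom have anything to offer, and the source should concentrate on less rewarding relays. For large $K$ they deserve all of its time.

If ACKs are rare, the source must divide its time before it can tell these cases apart. The loss therefore depends on how many conflicting cases fit into the range of $K$. We construct as many such cases as possible and give a policy that matches the construction.

## II. Literature Overview and Contributions

Whittle [2] introduced restless bandits and the index policy. Liu and Zhao [3] analyzed it for two-state channels that are observed exactly when played. Noisy feedback is treated in [1], [4], [5], under restrictions on the parameters. Guha, Munagala and Shi [6] gave a $(2+\epsilon)$-approximation for positively correlated channels with exact observations and average reward. These guarantees all require known dynamics.

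The closest work on uncertain dynamics is that of Killian, Xu, Biswas and Tambe [7]. They formulate minimax-regret restless bandits with interval uncertainty, show that point estimates can be arbitrarily bad, and compute policies by reinforcement learning. Online learning algorithms, such as [8], [9], control regret as the horizon grows on a fixed instance. Here the discount factor is fixed first and the worst instance is chosen afterwards. We know of no earlier tight competitive ratio for an unknown $K$.

Several of our ingredients are known:

- The stopping rule in Section IV is that of Gittins [10]. The convexity and monotonicity arguments there are standard and also appear in [1].
- Playing a channel until it fails is central to [6]. Randomized versions with dummy transmissions were used by Li and Neely [11].
- The index of an exactly observed channel, used in Lemma 5, is known from [3], [6].
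- The weights with which we hedge over scales come from one-way trading and online booking [12], [13].

The main new step is Lemma 4. It bounds the reward of each arm under one randomized policy, for all $K$ at once and with arbitrary feedback noise.

### A. Contributions

Write $H=1/(1-\beta)$. All results assume one play per session, nonnegative rewards and stationary initial states. Items 1–3 concern the dynamic program of [1].

1. For a common unknown $K$, we find the optimal competitive ratio, including its leading constant, as $\bar K,H\to\infty$ (Theorem 1).
2. For arm-dependent $K$, we find it up to an absolute constant for all $\bar K$ and $\beta$ (Theorem 2).
3. For $H\ge\bar K$, we show that the Whittle-index policy with a fixed estimate has a polynomial worst-case loss, even for a common $K$ (Theorem 3).
4. For $H\ge\bar K$, we find both ratios up to constants in the variant where the played arm also makes $K$ transitions (Theorem 4).

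Section III gives the model, Section IV studies one arm, and Section V reduces the multi-armed problem to a knapsack problem. Section VI contains the theorems. Proofs that are only sketched in the text are given in full in the Appendix.

## III. Model Description and Preliminaries

There are $M\ge2$ independent arms, and exactly one is played in each session $t=0,1,\dots$. Arm $m$ has a hidden state $Y_m(t)\in\{0,1\}$ and a transition matrix $P_m$ with $p^m_{0,1},p^m_{1,0}>0$. Put
$$\lambda_m=1-p^m_{0,1}-p^m_{1,0},\qquad q_m=\frac{p^m_{0,1}}{p^m_{0,1}+p^m_{1,0}}.$$
Our beliefs are probabilities of the good state 1, whereas [1] uses state 0. After $k$ transitions, a belief $x$ becomes $q_m+\lambda_m^k(x-q_m)$. The initial belief is $q_m$.

An arm played in state $i$ earns an unobserved reward $R_{m,i}$ and returns an ACK with probability $\rho_{m,i}$. We assume $0\le R_{m,0}\le R_{m,1}$, $R_{m,1}>0$ and $\rho_{m,0}\le\rho_{m,1}$. An idle arm gives no reward and no feedback, and it moves according to $P_m^{K_m}$. For the played arm we distinguish two models.

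- **Model A.** It moves according to $P_m$. This is the model of the belief updates and the dynamic program in [1].
- **Model B.** It moves according to $P_m^{K_m}$, as the verbal description in [1] suggests.

We use Model A until Section VI-E. As in Example 4 of [1], the rewards and ACK probabilities stay fixed when $\mathbf K=(K_m)$ changes.

Let $A_m(t)$ indicate that arm $m$ is played. The value of a policy $\phi$ is
$$J(\phi,\mathbf K)=(1-\beta)\,\mathrm E\sum_{t\ge0}\beta^t\sum_m A_m(t)R_{m,Y_m(t)},$$
and $V(\mathbf K)=\sup_\phi J(\phi,\mathbf K)$. Policies may be randomized and may use the entire history, so they are free to learn $\mathbf K$. Define
$$\Gamma(\bar K,\beta)=\sup_{\text{instances}}\ \inf_\phi\ \max_{\mathbf K}\ \frac{V(\mathbf K)}{J(\phi,\mathbf K)}.$$
An instance specifies $M$ and every arm parameter except $\mathbf K$. We write $\Gamma_{\rm com}$ when $\mathbf K=(K,\dots,K)$ with $K\in\{1,\dots,\bar K\}$. We write $\Gamma_{\rm arm}$ when $\mathbf K$ ranges over $\{1,\dots,\bar K\}^M$.

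Call arm $m$ *tracked* if $\lambda_m\ge0$ and $R_m:=R_{m,1}-R_{m,0}>0$. For such an arm put
$$s_m=q_mR_m,\qquad c_m(k)=1-\beta\lambda_m^k,\qquad \kappa_m(k)=c_m(k)/c_m(1).$$
For real $k\ge1$, the function $c_m(k)$ is nondecreasing and lies in $[1/H,1]$, while $c_m(k)/k$ is nonincreasing. Hence
$$1\le\kappa_m(k)\le\min\{k,H\},\qquad \kappa_m(\Lambda k)\le\Lambda\kappa_m(k)\quad(\Lambda\ge1).\tag{1}$$
The *time share* and the *bonus* of the arm under a policy are
$$u_m=(1-\beta)\mathrm E\sum_t\beta^tA_m(t),\qquad r_m=(1-\beta)\mathrm E\sum_t\beta^tA_m(t)R_mY_m(t).$$

## IV. Single-armed Lazy Restless Bandit

Fix a tracked arm and drop the subscript $m$.

### A. Bursts

Suppose that the arm is played in every session. Let $x_t$ be the belief before the feedback of session $t$, and let $z_t$ be the posterior after it. Then
$$x_{t+1}=q+\lambda(z_t-q).\tag{2}$$
Define
$$g=\sup_{\tau\ge1}\frac{\mathrm E_q\sum_{t<\tau}\beta^tRY(t)}{\mathrm E_q\sum_{t<\tau}\beta^t},\qquad h(x)=\sup_{\tau\ge0}\mathrm E_x\sum_{t<\tau}\beta^t(RY(t)-g).$$
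The suprema are over stopping times of the feedback, which may be infinite, and the subscript is the initial belief. Thus $g$ is the Gittins index at $q$. It satisfies $s\le g\le R$ and does not depend on $K$.

A *burst* sets a nominal belief $x_0=q$, updates it by (2), and plays until
$$\tau=\min\{t\ge1:x_t\le q\}.$$
Let $T(x)$ and $F(x)$ be the expectations of $\sum_{t<\tau}\beta^t$ and $\sum_{t<\tau}\beta^tRY(t)$ when the true belief at the start is $x$. The stopping rule does not depend on $x$, so both functions are affine.

**Lemma 1.**

1. The function $h$ is convex and nondecreasing, and it vanishes exactly on $[0,q]$. Continuing exactly while $x_t>q$ attains $h$, and $F(q)=gT(q)$.
2. If $x\le q$, then $T(x)\le T(q)$ and $F(x)\ge(x/q)F(q)$. A burst that starts from true belief $x\le q$ leaves a true belief of at most $q$.

*Sketch of proof:* The chain, the feedback and the update (2) are all monotone. See Appendix A.

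### B. Two bounds on the bonus

The bonus is limited both by the time spent on the arm and by the speed at which the arm recovers. Put
$$I=(1-\beta)\,\mathrm E\sum_t\beta^t(1-A(t))(q-Y(t)).$$

**Lemma 2.** *Under every policy,*
$$r=su+\kappa(K)RI,\tag{3}$$
*and $r\le\min\{gu,\ \kappa(K)s\}$.*

*Sketch of proof:* Identity (3) balances the drift of $Y-q$ in played sessions against its drift in idle ones. The bound $gu$ holds because idling cannot increase $h$. See Appendix B.

## V. A Relaxation of the Multi-armed Bandit

### A. The knapsack bound

With sums taken over tracked arms, define
$$\Phi(\mathbf K)=\max\Big\{\sum_m v_m:\ 0\le v_m\le\kappa_m(K_m)s_m,\ \ \sum_m v_m/g_m\le1\Big\}.\tag{4}$$
Let $B=\max_m\{(1-q_m)R_{m,0}+q_mR_{m,1}\}$, where the maximum is over all arms.

**Lemma 3.** *We have $V(\mathbf K)\le2B+\Phi(\mathbf K)$. If one policy satisfies $\sum_mr_m\ge\Phi(\mathbf K)/C$ for all $\mathbf K$ in some set, then one policy satisfies $J\ge V(\mathbf K)/(C+2)$ throughout that set.*

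*Proof.* If $\lambda_m<0$, every transition leaves a belief of at most $(1-\lambda_m)q_m\le2q_m$. Each play of such an arm therefore earns at most $2B$ in conditional expectation. Every other arm earns $R_{m,0}\le B$ per play, apart from its bonus. By Lemma 2 the bonuses are feasible in (4), which proves the first claim.

Always playing an arm that attains $B$ earns $B$ for every $\mathbf K$. Do this with probability $2/(C+2)$, and otherwise follow the given policy. The value is at least $(2B+\Phi(\mathbf K))/(C+2)$. ∎

### B. The random-burst policy

Fix $\delta\in(0,1)$ and weights $w_m\ge0$ on the tracked arms, with $\sum_mw_m\le1-\delta$. Whenever no burst is in progress, make an independent draw among the following options.

- With probability proportional to $w_m/T_m(q_m)$, start a burst on arm $m$.
- With probability proportional to $\delta$, play a *filler* session. This means playing arm 1 or arm 2, with equal probabilities, and discarding the feedback.

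The policy does not use $\mathbf K$. The fillers keep retries from bunching together.

**Lemma 4.** *For every $\mathbf K$ and every arm with $w_m>0$, this policy satisfies*
$$\frac1{r_m}\le\frac1{g_mw_m}+\frac2{\delta\,\kappa_m(K_m)s_m}.\tag{5}$$

*Sketch of proof:* If the arm is usually close to stationary when it is drawn, its bursts earn nearly $g_mw_m$. Otherwise it is unusually bad while idle, and (3) shows that it must have earned a large bonus. See Appendix C.

In particular, take $\delta=1/2$ and $w_m=v_m/(2g_m)$, with $v$ optimal in (4). Then
$$V(\mathbf K)\ge\Phi(\mathbf K)/6.\tag{6}$$

## VI. The Cost of Not Knowing $K$

### A. Arms with a rare good state

A *rare arm* has $\rho_0=R_0=0$, $\rho_1=1$, $q=H^{-2}$ and $\lambda\in[0,1)$. It is specified by $\lambda$ together with either $s$ or $\hat g:=s/c(1)$.

Given a policy, let $u_m^0$ be the time share of arm $m$ when every feedback is replaced by a NACK. These numbers sum to 1 and do not depend on $\mathbf K$.

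**Lemma 5.** *A rare arm has $g=s/(c(1)+\beta\lambda q)$. Consequently,*
$$\frac{\hat g}{1+1/H}\le g\le\hat g,\qquad r\le\hat g\min\{u,c(K)\}.\tag{7}$$
*If all arms are rare, then for every policy, every $\mathbf K$ and all $a_m\in[0,1]$,*
$$\sum_ma_mu_m\le\sum_ma_mu_m^0+1/H.\tag{8}$$

*Sketch of proof:* The index is computed by playing until the first NACK. Inequality (8) holds because the first ACK is unlikely to come early. See Appendix D.

### B. A common value of $K$

Put $\psi(n)=n(1-H^{-1/n})$ and $n_0=\ln\bar K/\ln\ln\bar K$.

**Theorem 1.** *In Model A, under the assumptions of Section III,*
$$\Gamma_{\rm com}(\bar K,\beta)=(1+o(1))\,\psi(n_0)\qquad\text{as }\min\{\bar K,H\}\to\infty.$$
*Moreover, for all $\bar K$ and $\beta$, every integer $n\ge1$ and every $\delta\in(0,1)$,*
$$\Gamma_{\rm com}(\bar K,\beta)\le2+\frac{1+\psi(n)+2\delta^{-2}\bar K^{1/n}}{(1-\delta)^2}.\tag{9}$$

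*Sketch of proof:* For the upper bound, solve (4) at $n$ geometrically spaced values of $K$ and mix the solutions within one random-burst policy. Each solution then runs slowly, which gives its arms more time to recover. By (5), it keeps nearly its full reward per unit of time even when $K$ is far below its design value. This saves the factor $\ln\ln\bar K$.

For the lower bound, take classes of rare arms with increasing rewards and decreasing speeds. Each class is the right choice at one value of $K$. See Appendices E and F.

**Remark 1.** It follows that $\sup_\beta\Gamma_{\rm com}\sim\ln\bar K/\ln\ln\bar K$ as $\bar K\to\infty$, and that $\sup_{\bar K}\Gamma_{\rm com}\sim\ln H$ as $\beta\to1$.

**Remark 2.** A large loss requires rare good states. If every $q_m\ge q_{\min}$, then
$$\Phi(\mathbf K)\le\max_m g_m\le\max_m s_m/q_{\min}\le\Phi(\mathbf 1)/q_{\min}.$$
The proof of (9) then applies with $1/q_{\min}$ in place of $H$ and gives a ratio of $O(1+\ln(1/q_{\min}))$. In Example 4 of [1], every arm has $q_m\ge1/3$.

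### C. Arm-dependent values of $K$

**Theorem 2.** *In Model A, under the assumptions of Section III, let $D=\min\{\bar K,H\}$. Then*
$$\sqrt D/48\le\Gamma_{\rm arm}(\bar K,\beta)\le2+12\sqrt D.$$

*Sketch of proof:* For the upper bound, plan as though every $\kappa_m$ were $\sqrt D$. For the lower bound, hide one fast arm among about $\sqrt D$ slow ones. See Appendix G.

### D. The Whittle-index policy with an estimate

As in [1], the index $W(x)$ is the least subsidy for idling at which playing and idling have equal value at belief $x$. The policy $\phi_{K_e}$ computes beliefs and indices as though $K=K_e$, and it plays an arm of largest index.

**Theorem 3.** *In Model A, let $H\ge\bar K$ and $K_e\in\{1,\dots,\bar K\}$. There is an instance with at most three arms and a common $K\le\bar K$ such that*
$$\frac{V(\mathbf K)}{J(\phi_{K_e},\mathbf K)}\ge\frac1{72}\max\big\{K_e,(\bar K/K_e)^{2/3}\big\}\ge\frac{\bar K^{2/5}}{72}.$$

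*Sketch of proof:* An underestimate makes the policy wait too long before retrying a valuable arm. An overestimate makes it neglect a steady arm in favor of two arms that have not recovered. See Appendix H.

### E. Played arms that make $K$ transitions

**Theorem 4.** *In Model B, under the assumptions of Section III, let $H\ge\bar K\ge2$. Then*
$$\frac{\log_4\bar K}{216}\le\Gamma_{\rm com}\le14(1+\log_2\bar K),\qquad \frac{\bar K}{108}\le\Gamma_{\rm arm}\le4\bar K+6.$$
*The upper bounds hold for every $\beta$.*

*Sketch of proof:* In this model $K$ changes the index $g$ and leaves the cap $s$ unchanged. A burst designed for $k$ loses a factor $O(d)$ when $k\le K\le dk$. On the other hand, the best class of arms can change every time $K$ is multiplied by 4. See Appendix I.

## VII. Conclusion

The insensitivity to $K$ observed in [1] does not extend to a constant-factor guarantee for any policy. In the dynamic program of [1] with stationary initial states, and at the worst discount factor, a common unknown $K$ costs asymptotically $\ln\bar K/\ln\ln\bar K$. Arm-dependent values cost $\Theta(\sqrt{\bar K})$. Policies that never estimate $K$ attain both rates.

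We have not treated nonstationary initial beliefs or several plays per session. The leading constants in Theorems 2 and 4 and the best exponent in Theorem 3 remain open.

## Appendix

The likelihood of a history factorizes over the arms. The arms are therefore conditionally independent given the history, and each belief is updated using only that arm's actions and feedback.

### A. Proof of Lemma 1

*Part 1.* The function $h$ is a supremum of affine functions, so it is convex. It satisfies
$$h=\max\{0,Q\},\qquad Q(x)=Rx-g+\beta\,\mathrm E_xh(x_1).$$
Since $\lambda\ge0$ and $\rho_0\le\rho_1$, the update (2) is nondecreasing in $x_t$ for either feedback. An ACK gives the larger update, and its probability is nondecreasing in $x_t$. Value iteration from 0 therefore shows that $h$ is nondecreasing. Hence $Q$ is strictly increasing.

The denominators in the definition of $g$ lie in $[1,H]$, so $Q(q)=0$. Thus $Q(x)>0$ exactly when $x>q$, and continuing on this set is optimal. A burst plays once and then follows this rule. Hence $F(q)-gT(q)=Q(q)=0$.

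*Part 2.* Couple two bursts that start in states 0 and 1. Because $p_{0,1}\le p_{1,1}$ and $\rho_0\le\rho_1$, their states and feedback can be kept ordered in every session. Their nominal beliefs are then ordered, and so are their lengths. Hence $T$ is nondecreasing.

The bound on $F$ holds because $F$ is affine and $F(0)\ge0$. Finally, the true and nominal beliefs undergo the same nondecreasing updates. The true belief therefore stays below the nominal one, which ends at or below $q$. ∎

### B. Proof of Lemma 2

Let $X_t=Y(t)-q$. Then $\mathrm EX_0=0$ and
$$\mathrm EX_{t+1}=\mathrm E\big[(\lambda A(t)+\lambda^K(1-A(t)))X_t\big].$$
Telescoping gives
$$0=\sum_t\beta^t(\mathrm EX_t-\beta\mathrm EX_{t+1})=\sum_t\beta^t\,\mathrm E\big[(c(1)A(t)+c(K)(1-A(t)))X_t\big].$$
Multiplying by $(1-\beta)R/c(1)$ yields (3). Since $I\le q(1-u)$ and $\kappa(K)\ge1$, we get $r\le\kappa(K)s$.

Let $x(t)$ be the belief. We claim that
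$$h(x(t))\ge A(t)(Rx(t)-g)+\beta\,\mathrm E[h(x(t+1))\mid\text{history},A(t)].$$
For a played arm this is $h\ge Q$. For an idle arm, convexity and $h(q)=0$ give
$$h(q+\lambda^K(x-q))\le\lambda^Kh(x)\le h(x).$$
Take expectations and sum with weights $\beta^t$. This gives $0=h(q)\ge H(r-gu)$. ∎

### C. Proof of Lemma 4

Let $x_m(t)$ be the true belief given the policy's draws and the feedback from its bursts. Discarded feedback is not conditioned on. Idling and filler plays preserve the inequality $x_m\le q_m$, and by Lemma 1 so does a complete burst. Hence $x_m(t)\le q_m$ at every draw and in every session in which arm $m$ is idle.

Let $t_0<t_1<\cdots$ be the times of the draws, with the convention $\beta^\infty=0$. Put
$$f_m=\frac{w_m}{T_m(q_m)},\qquad S=\delta+\sum_mf_m,\qquad \nu=(1-\beta)\mathrm E\sum_k\beta^{t_k},$$
$$\bar x_m=\frac{1-\beta}{\nu}\,\mathrm E\sum_k\beta^{t_k}x_m(t_k)\le q_m.$$
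The draws are independent of the past, the functions $T_m$ are affine, and bursts and fillers partition time. Therefore
$$1=\frac\nu S\Big(\delta+\sum_mf_mT_m(\bar x_m)\Big)\le\frac\nu S\Big(\delta+\sum_mw_m\Big)\le\frac\nu S.$$
Counting only the bonus from bursts and using Lemma 1,
$$r_m\ge\frac\nu Sf_mF_m(\bar x_m)\ge g_mw_m\,\frac{\bar x_m}{q_m}.\tag{10}$$

In $I_m$ we may replace $Y_m(t)$ by $x_m(t)$, and every term is then nonnegative. A filler leaves arm $m$ idle with probability at least $1/2$. Keeping only these sessions gives
$$I_m\ge\frac\nu S\cdot\frac\delta2(q_m-\bar x_m).$$
By (3),
$$r_m\ge\frac\delta2\,\kappa_m(K_m)s_m\Big(1-\frac{\bar x_m}{q_m}\Big).\tag{11}$$
Divide (10) by $g_mw_m$ and (11) by $\delta\kappa_m(K_m)s_m/2$. Adding the results gives (5). ∎

### D. Proof of Lemma 5

If $\lambda=0$, a burst lasts one session and $g=s$. Otherwise it lasts until the first NACK. With $p=p_{1,1}=\lambda+(1-\lambda)q$, we have
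$$F(x)=\frac{Rx}{1-\beta p},\qquad T(x)=1+\frac{\beta x}{1-\beta p}.\tag{12}$$
Thus $g=F(q)/T(q)=s/(c(1)+\beta\lambda q)$. Now (7) follows from Lemma 2, because $q/c(1)\le1/H$ and $\kappa(K)s=\hat gc(K)$.

Before the first ACK, every belief is at most $q$. An ACK therefore occurs before session $t$ with probability at most $qt$. Run the policy on the real feedback and on all-NACK feedback, using the same internal randomness. The two actions in session $t$ differ with probability at most $qt$. Since $(1-\beta)\sum_t\beta^tqt\le qH=1/H$, inequality (8) follows. ∎

### E. Proof of Theorem 1: upper bound

If no arm is tracked, Lemma 3 gives a ratio of at most 2. Assume from now on that some arm is tracked.

*1) The policy.* Put $\Lambda=\bar K^{1/n}$. For $1\le j\le n$, let $\Phi_j$ be the value of (4) when all $K_m=\Lambda^j$, and let $v^j$ be an optimal solution. The program makes sense for real $K_m\ge1$. By (1),
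$$0<\Phi_1\le\dots\le\Phi_n\le H\Phi_1.$$
Set $\Phi_0=0$ and $\alpha_j=1-\Phi_{j-1}/\Phi_j$. The $n$ numbers $1,\Phi_1/\Phi_2,\dots,\Phi_{n-1}/\Phi_n$ have product at least $1/H$. By the AM–GM inequality their sum is at least $nH^{-1/n}$. Hence
$$\sum_j\alpha_j\le Z:=1+\psi(n).$$
Use the random-burst policy with
$$w_m=\frac{1-\delta}{Zg_m}\sum_j\alpha_jv_m^j.$$
These weights sum to at most $1-\delta$.

*2) Its value.* Given the true $K$, let $j\ge1$ be the least index with $K\le\Lambda^j$. Then $\Lambda^j\le\Lambda K$ and $\Phi(\mathbf K)\le\Phi_j$. Let $i\ge1$ be the least index with $\Phi_i\ge\delta\Phi_j$, and put
$$y_m=\frac{1-\delta}Z\sum_{l=i}^j\alpha_lv_m^l\le g_mw_m.$$
Since $\alpha_l\Phi_l=\Phi_l-\Phi_{l-1}$,
$$\sum_my_m=\frac{1-\delta}Z(\Phi_j-\Phi_{i-1})\ge\frac{(1-\delta)^2}Z\Phi_j.$$
Also,
$$\sum_{l=i}^j\alpha_l\le1+\ln(\Phi_j/\Phi_i)\le1+\ln(1/\delta)\le1/\delta.$$
For $l\le j$, (1) gives $v_m^l\le\Lambda\kappa_m(K)s_m$. Hence $y_m\le\Lambda\kappa_m(K)s_m/(\delta Z)$. For $y_m>0$, inequality (5) now yields
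$$\frac1{r_m}\le\frac1{y_m}\Big(1+\frac{2\Lambda}{\delta^2Z}\Big).$$
Thus
$$\sum_mr_m\ge\frac{(1-\delta)^2\,\Phi(\mathbf K)}{Z+2\Lambda/\delta^2},$$
and Lemma 3 proves (9).

*3) Asymptotics.* The function $\psi$ is increasing and satisfies
$$\psi(an)\le a\psi(n)\quad(a\ge1),\qquad (1-e^{-1})\min\{n,\ln H\}\le\psi(n)\le\min\{n,\ln H\}.$$
It also satisfies $\psi(\delta^{-1}\ln H)\ge(1-\delta)\ln H$. In particular, $\Psi:=\psi(n_0)\to\infty$. Fix $\delta$ and consider two cases.

If $n_0\ge\delta^{-1}\ln H$, take $n=\lceil\ln\bar K\rceil$. Then $\bar K^{1/n}\le e$ and $\psi(n)\le\ln H\le\Psi/(1-\delta)$.

Otherwise $\Psi\ge(1-e^{-\delta})n_0$, and we take $n=\lceil(1+\delta)n_0\rceil$. Then $\psi(n)\le(1+\delta+o(1))\Psi$ and
$$\bar K^{1/n}\le(\ln\bar K)^{1/(1+\delta)}=o(\Psi).$$

In both cases (9) gives $\limsup\Gamma_{\rm com}/\Psi\le(1-\delta)^{-3}$. Let $\delta\to0$. ∎

### F. Proof of Theorem 1: lower bound

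Fix $\delta\in(0,1/3)$ and let $\bar K$ and $H$ be large. Put
$$n=\lfloor\min\{n_0,\delta^{-1}\ln H\}\rfloor,\qquad G=\min\{1/\delta,\ H^{(1-\delta)/n}\},$$
$$\Lambda=\lfloor\ln\bar K\rfloor,\qquad M_0=\lceil4/\delta^2\rceil.$$
Then $\Lambda^n\le\bar K$, $1<G\le\Lambda/2$ and $1/H\le\delta$.

For $j=1,\dots,n$, class $j$ consists of $M_0$ rare arms with $\hat g=G^j$ and $\lambda=2^{-1/\Lambda^j}$. These arms satisfy
$$c(\Lambda^j)\ge1/2,\qquad c(K)\le1/H+K/\Lambda^j.$$

*1) Known $K$.* Let $K=\Lambda^i$, and give weight $(1-\delta)/M_0$ to each arm of class $i$. By (5) and (7),
$$V\ge G^i\Big(\frac{1+\delta}{1-\delta}+\frac4{\delta M_0}\Big)^{-1}\ge(1-3\delta)G^i.$$

*2) Unknown $K$.* Fix a policy, and let $U_j$ be the sum of $u_m^0$ over class $j$. At $K=\Lambda^i$, apply $r\le\hat gu$ and (8) to the classes $j\le i$. Apply $r\le\hat gc(K)$ to the other classes. This gives
$$\frac J{G^i}\le\sum_{j\le i}G^{j-i}U_j+\mathcal E,\qquad \mathcal E=\frac1H+M_0\Big(\frac{nG^n}H+\frac{2G}\Lambda\Big).$$
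Since $\sum_i\sum_{j\le i}G^{j-i}U_j\le1/(1-1/G)$, some $i$ satisfies
$$\frac JV\le\frac1{1-3\delta}\Big(\frac1{n(1-1/G)}+\mathcal E\Big).$$

*3) Asymptotics.* We have $nG^n/H\le\delta^{-1}H^{-\delta}\ln H$ and $G/\Lambda=O(1/\ln\bar K)$. Since $\Psi\le\min\{n_0,\ln H\}$, it follows that $\mathcal E=o(1/\Psi)$.

Next, $n(1-1/G)\ge(1-\delta)\psi(n)$. For $G=1/\delta$ this follows from $\psi(n)\le n$. For the other value of $G$ it follows from the concavity of $1-e^{-y}$. The properties of $\psi$ listed in Appendix E give $\psi(n)\ge(1-\delta-o(1))\Psi$. Therefore
$$\liminf\Gamma_{\rm com}/\Psi\ge(1-3\delta)(1-\delta)^2.$$
Let $\delta\to0$. ∎

### G. Proof of Theorem 2

*1) Upper bound.* Solve (4) with the caps replaced by $\sqrt D\,s_m$, filling the arms in decreasing order of $g_m$. Call the solution $v^*$. If the time budget is exhausted, let $\eta$ be the value of $g_m$ for the last arm used. Otherwise let $\eta=0$. Then $\sum_mv_m^*\ge\eta$, and $v_m^*=\sqrt D\,s_m$ whenever $g_m>\eta$.

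Take $\delta=1/2$ and $w_m=v_m^*/(2g_m)$. By (5),
$$r_m\ge\tfrac16\min\{v_m^*,\kappa_m(K_m)s_m\}.$$
Because $1\le\kappa_m\le D$, this is at least $v_m^*/(6\sqrt D)$ for every arm. It is also at least $\kappa_m(K_m)s_m/(6\sqrt D)$ when $g_m>\eta$. Hence
$$\Phi(\mathbf K)\le\eta+\sum_{g_m>\eta}\kappa_m(K_m)s_m\le12\sqrt D\sum_mr_m.$$
Now apply Lemma 3.

*2) Lower bound.* The case $D=1$ is trivial. Otherwise take $M=\lceil\sqrt D\rceil$ rare arms with $\hat g=1$ and $\lambda=2^{-1/\bar K}$. They have $c(1)\le2/D$ and $c(\bar K)\ge1/2$.

Given a policy, choose an arm $m$ with $u_m^0\le1/M$. Set $K_m=\bar K$, and set all other entries of $\mathbf K$ to 1. By (7) and (8),
$$J\le\frac1M+\frac1H+\frac{2(M-1)}D\le\frac4{\sqrt D}.$$
With $\delta=w_m=1/2$, inequalities (5) and (7) show that
$$V\ge\hat g/12\quad\text{whenever some rare arm has }c(K)\ge1/2.\tag{13}$$
The ratio is therefore at least $\sqrt D/48$. ∎

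### H. Proof of Theorem 3

Consider a rare arm under the estimate $K_e$, and put $\mu=\lambda^{K_e}$. A subsidy $\eta$ for idling is equivalent to a charge $\eta$ for playing. With this charge, the value function is $U=\max\{U_S,U_{NS}\}$, where
$$U_S(x)=\Delta x-\eta+\beta U(p_{0,1}),\qquad U_{NS}(x)=\beta U(q+\mu(x-q)),$$
$$\Delta=R+\beta\big(U(p_{1,1})-U(p_{0,1})\big).$$
Since $p_{1,1}-p_{0,1}=\lambda$, value iteration shows that $U$ is nondecreasing with Lipschitz constant $R/c(1)$. Hence $0<q\Delta\le\hat g$.

The difference $U_S(x)-U_{NS}(x)$ is continuous in $\eta$. It is positive for very negative $\eta$ and negative for large $\eta$. So $W(x)<1$ if the difference is negative at $\eta=1$, and $W(x)>1$ if it is positive for all $\eta\le1$. Neither statement requires indexability.

Both instances below contain a *steady arm*, which is a rare arm with $\lambda=0$ and $\hat g=1$. Its belief is always $q$. Its expected reward and its index both equal 1.

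*1) Underestimate.* Put $\omega=\bar K/K_e$. Add one rare arm with $\lambda=2^{-1/\bar K}$ and $\hat g=\omega^{2/3}$, and let the true $K$ be $\bar K$. By (13), $V\ge\hat g/12$.

If this arm returns a NACK and is then left idle, its computed belief $l$ sessions later is $y_l=q(1-\lambda\mu^{l-1})$. Since $\lambda\ge\mu$,
$$y_l\le ql(1-\mu),\qquad q-y_l\ge q\mu^l.$$
Let $\ell$ be the least $l\ge1$ with $U_S(y_l)\ge U_{NS}(y_l)$ at $\eta=1$, or $\ell=\infty$ if there is none. For $l<\ell$ we have $W(y_l)<1$, so the arm is not played at $y_l$.

Suppose that $\ell$ is finite. Then $U(p_{0,1})=\beta^{\ell-1}U_S(y_\ell)$, and so
$$(1-\beta^\ell)U_S(y_\ell)=\Delta y_\ell-1.$$
The inequality $U_S(y_\ell)\ge\beta U_S(y_{\ell+1})$ gives
$$(1-\beta)U_S(y_\ell)\ge\beta\Delta(1-\mu)(q-y_\ell).$$
Combining these with $(1-\beta^\ell)/(1-\beta)\ge\ell\beta^{\ell-1}$, we obtain
$$1\le q\Delta\,\ell(1-\mu)\big(1-(\beta\mu)^\ell\big)\le\hat g\,\ell^2c(K_e)^2.$$
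Since $c(K_e)\le1/H+1/\omega\le2/\omega$, it follows that $1/\ell\le2/\hat g$. This also holds for $\ell=\infty$.

Under all-NACK feedback, plays of the arm are at least $\ell$ sessions apart. Thus
$$u^0\le\frac{1-\beta}{1-\beta^\ell}\le\frac1\ell+\frac1H.$$
By (7), (8) and $\hat g\le H$, we get $J\le1+\hat g(1/\ell+2/H)\le5$. The ratio is at least $\omega^{2/3}/60$.

*2) Overestimate.* Add instead two rare arms with $\hat g=9$ and $\lambda=8^{-1/K_e}$, so that $\mu=1/8$. We claim that $W(x)>1$ for all $x\ge7q/8$.

Fix $\eta\le1$. In the estimated model, start from $7q/8$ and alternate one burst with one idle session. Every burst starts from a belief $x\in[7q/8,q]$. We have $R=9c(1)/q\ge9$ and $1-\beta p\le c(1)$. By (12), the expected net gain of a cycle is at least
$$\frac{x(R-1)}{1-\beta p}-1\ge\frac78\cdot\frac89\cdot9-1=6.$$
The expected discounted length of a cycle is at most $2+qH\le3$. Since $U_S$ is increasing, it follows that $(1-\beta)U_S(x)\ge2$ for all $x\ge7q/8$.

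Put $x^{(k)}=q+\mu^k(x-q)$. Then $U_{NS}(x)=\max\{0,\sup_{k\ge1}\beta^kU_S(x^{(k)})\}$. For every $k\ge1$,
$$U_S(x)-\beta^kU_S(x^{(k)})=(1-\beta^k)U_S(x)-\beta^k(1-\mu^k)\Delta(q-x)\ge2-\tfrac98.$$
This proves the claim.

Both added arms start at belief $q$. In each later session, at least one of them has just been idle and so has a computed belief of at least $7q/8$. The steady arm is therefore never played. If the true $K$ is 1, then (7) gives
$$J\le18c(1)\le18(1/H+3/K_e)\le72/K_e,$$
whereas $V\ge1$.

Choosing the worse of the two instances proves the theorem. ∎

### I. Proof of Theorem 4

A Model B arm is a Model A arm with eigenvalue $\theta=\lambda^K$ and one transition per idle session. In particular, (3) holds with $\kappa=1$, and $r\le s$.

*1) Bursts designed for a smaller $K$.* Let $k\le K\le dk$, with $k$ and $d$ integers. For a tracked arm, define $g$, $h$, the burst, $T$ and $F$ using the nominal eigenvalue $\sigma=\lambda^k\ge\theta$.

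Since $h$ is convex and nonnegative and $h(q)=0$, we have
$$h(q+\theta(z-q))\le h(q+\sigma(z-q)).$$
The proof of Lemma 2 therefore still gives $r\le gu$.

Assume now that $g\ge2s$, which forces $\sigma>0$. Let $\tilde T$ and $\tilde F$ be the discounted length and bonus of this burst under the true chain. We show that
$$\tilde T(q)\le T(q),\qquad \tilde F(q)\ge F(q)/(2d).\tag{14}$$

For the first inequality, let $\mathbb P_j$ be the law that uses $\sigma$ for the first $j$ transitions and $\theta$ afterwards. The laws $\mathbb P_j$ and $\mathbb P_{j+1}$ agree through the feedback of session $j$. Under both, the posterior at that point is the nominal $z_j$. If the burst continues, then $z_j>q$, so $Y(j+1)$ is at least as likely to be good under $\mathbb P_{j+1}$. By the coupling in Appendix A, the remaining length is stochastically nondecreasing in $Y(j+1)$. The expected discounted length is therefore nondecreasing in $j$. It equals $\tilde T(q)$ at $j=0$ and tends to $T(q)$.

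For the second inequality, put $\chi=\theta/\sigma$. Then
$$1-\chi\le1-\sigma^{d-1}\le(d-1)(1-\beta\sigma).$$
A true transition is a nominal transition followed, with probability $1-\chi$, by an independent resampling from the stationary law. Let $b_t=\Pr(\tau>t,\,Y(t)=1)$ under the nominal law. Keeping only the sessions before the first resampling gives
$$\tilde F(q)\ge F_*:=R\sum_t(\beta\chi)^tb_t.$$
On $\{\tau>j\}$ with $j\ge1$, we have $q<x_j\le z_{j-1}$. Hence $b_j\le b_{j-1}$.

Condition on a nominal history with $\tau>j$. Let $F'$ and $T'$ be the remaining bonus and length, discounted from session $j$. By Lemma 1, $F'\ge gT'\ge2sT'$. Since $\mathrm E[x_{t+1}-q\mid x_t]=\sigma(x_t-q)$, telescoping gives
$$(1-\beta\sigma)(F'-sT')=R\big(x_j-q-\mathrm E[\beta^{\tau-j}(x_\tau-q)]\big)\le Rx_j.$$
Thus $F'\le2Rx_j/(1-\beta\sigma)$. Taking expectations,
$$\sum_{t\ge j}\beta^tb_t\le\frac{2\beta^jb_j}{1-\beta\sigma}\le\frac{2\beta^{j-1}b_{j-1}}{1-\beta\sigma}.$$
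Consequently,
$$F(q)-F_*=R\sum_{j\ge1}(1-\chi)\chi^{j-1}\sum_{t\ge j}\beta^tb_t\le\frac{2(1-\chi)}{1-\beta\sigma}F_*\le2(d-1)F_*.$$
This proves (14).

A burst that starts from a true belief of at most $q$ also ends with one. Indeed, suppose that the true posterior $\tilde z_t$ is at most $z_t$. If $z_t>q$, then $q+\theta(\tilde z_t-q)\le x_{t+1}$, so the order persists. If $z_t\le q$, the burst ends with a true belief of at most $q$. As in Appendix A, we also have $\tilde T(x)\le\tilde T(q)$ and $\tilde F(x)\ge(x/q)\tilde F(q)$ for $x\le q$.

*2) Upper bounds.* Suppose that $k\le K_m\le dk$ for all $m$. Let $\Phi_k$ be the value of (4) with the nominal indices and caps $s_m$, restricted to tracked arms with $g_m\ge2s_m$. Any other tracked arm earns at most $(R_{m,0}+2s_m)u_m\le2Bu_m$. As in Lemma 3, it follows that $V\le2B+\Phi_k$.

By step 1, the proof of Lemma 4 applies and gives
$$\frac1{r_m}\le\frac{2d}{g_mw_m}+\frac2{\delta s_m}.$$
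Take $\delta=1/2$ and $w_m=v_m/(2g_m)$, where $v$ attains $\Phi_k$. Then $\sum_mr_m\ge\Phi_k/(4d+4)$. Mixing as in Lemma 3 gives a ratio of $4d+6$.

For $\Gamma_{\rm arm}$, take $k=1$ and $d=\bar K$. For $\Gamma_{\rm com}$, take $d=2$ and draw $k$ uniformly from the powers of two in $[1,\bar K]$.

*3) Lower bound for a common $K$.* Lemma 5, applied with eigenvalue $\lambda^K$, shows that the true index of a rare arm lies between $s/(c(K)+q)$ and $s/c(K)$. Inequality (8) still holds. So does (6), with the true indices and caps $s_m$.

Let $n=1+\lfloor\log_4\bar K\rfloor$. For $j=0,\dots,n-1$, class $j$ has $\lceil H\rceil$ rare arms with $\lambda=\beta^{4^{-j}}$ and $s=2^{-j}/H$.

At $K=4^i$ with $0\le i<n$, class $j$ has $c(K)=1-\beta^y$, where $y=1+4^{i-j}\le2H$. Hence $y/(3H)\le c(K)\le y/H$. The index of class $j$ is therefore at most $3\cdot2^{-i}2^{-|i-j|}$. Class $i$ has index at least $2^{-i}/3$, and its caps sum to at least $2^{-i}$. By (6), $V\ge2^{-i}/18$.

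With $U_j$ as in Appendix F, inequality (8) gives
$$J\le3\cdot2^{-i}\Big(\sum_j2^{-|i-j|}U_j+\frac1H\Big).$$
Since $\sum_i2^{-|i-j|}\le3$ and $H\ge n$, some $i$ has $J\le12\cdot2^{-i}/n$. The ratio is at least $n/216$.

*4) Lower bound for arm-dependent $K$.* Take $\bar K^2$ rare arms with $s=1$ and $\lambda=2^{-1/\bar K}$. They satisfy
$$\frac1{2\bar K}\le c(1)\le\frac2{\bar K},\qquad c(\bar K)\ge\frac12.$$
Given a policy, set $K_m=1$ on the $\bar K$ arms with the smallest $u_m^0$, and set $K_m=\bar K$ on the rest.

The slow arms have indices in $[\bar K/3,2\bar K]$, and their values $u_m^0$ sum to at most $1/\bar K$. The other arms have indices of at most 2. By (8),
$$J\le2+2\bar K(1/\bar K+1/H)\le6.$$
The caps of the slow arms sum to $\bar K$, so (6) gives $V\ge\bar K/18$. The ratio is at least $\bar K/108$. ∎
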